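# The speed of the grand escape: the exact regret exponent of fixed-step learning in zero-sum games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When both players of a zero-sum game use Multiplicative Weights Update (MWU) with a fixed step-size, a small set of initial conditions around a fully mixed equilibrium spreads out towards the boundary. We determine how fast this can happen. The distance travelled in the cumulative payoff space is measured by the total regret, and we prove that its worst-case exponent in $n\times n$ games is exactly $1-1/n$.

Our results hold for every fixed step-size and for Follow-the-Regularized-Leader (FTRL) with any standard bounded, separable, strongly convex regularizer, including MWU and gradient descent. The regret is $O(T^{1-1/n})$ in every such game. Conversely, for each $n\ge3$ there is an open set of games in which every neighborhood of the equilibrium contains an initial condition with regret $\Theta(T^{1-1/n})$. In particular, regret $\Theta(T^{2/3})$ occurs in ordinary Rock-Paper-Scissors. The same neighborhoods generate $\exp(\Omega(T^{1-2/n}))$ different sequences of nearly pure play. In a game chosen according to the regularizer and step-size, the uniform initial condition also has regret $\Theta(T^{1-1/n})$. The lower bounds concern specially chosen initial conditions or games, and we do not claim that these have positive measure.

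## 1 INTRODUCTION

Learning algorithms are often run with a fixed step-size, and in zero-sum games the standard ones then fail to settle. Cheung, Piliouras & Tao (2022) studied this from the viewpoint of an observer who is uncertain about the initial condition. They showed that the differential entropy of MWU grows linearly while enough probability stays in the interior, and yet is $O(\log T)$ overall. Hence there must be a "grand escape" towards the boundary. They also distinguished the states that are *possible* from those that are *probable*.

Their analysis ends where the escape begins. From then on, the only bound they use on the range of possible states is that it expands at most linearly. How fast does this range really expand, and how many different futures does it contain?

The first question is about regret. In a game with a fully mixed equilibrium, the distance from equilibrium in the cumulative payoff space is comparable to the sum $\mathrm{Reg}(T)$ of the players' regrets. This sum is also $T$ times the duality gap of the average strategies. Bailey & Piliouras (2019) proved a tight $\sqrt T$ bound for fixed-step gradient descent in $2\times2$ games, and reported experiments suggesting the same bound in all zero-sum games. We show that $\sqrt T$ is the first term of the sequence $T^{1/2},T^{2/3},T^{3/4},\dots$

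**Our Contributions.** Both theorems hold for any step-size $\epsilon>0$ and any regularizer in the class defined in Section 2. The *itinerary* of an orbit is the sequence of pure profiles that it comes close to playing.

**Theorem 1.1** *In every $n\times m$ zero-sum game with $n\le m$, and from every initial condition, $\mathrm{Reg}(T)=O(T^{1-1/n})$. All initial conditions together produce at most $\exp(O(T^{1-1/(2n)}))$ itineraries up to time $T$.*

The matching example is the *cotangent game*
$$A_{il}=\cot\frac{\pi(2i-2l-1)}{2n},\qquad 0\le i,l<n .$$
Up to scaling and relabeling, it is Matching Pennies for $n=2$ and Rock-Paper-Scissors for $n=3$.

**Theorem 1.2** *For each $n\ge3$ there is an open set $\mathcal A_n$ of $n\times n$ games, independent of the regularizer and step-size, which contains all positive multiples of the cotangent game. Each game in $\mathcal A_n$ has a unique equilibrium, which is fully mixed. Moreover:*

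*(a) In each game of $\mathcal A_n$, every neighborhood of the equilibrium contains an initial condition with $\mathrm{Reg}(T)=\Theta(T^{1-1/n})$.*

*(b) Every such neighborhood produces $\exp(\Omega(T^{1-2/n}))$ itineraries up to time $T$.*

*(c) Arbitrarily close to the cotangent game there is a game, depending on the regularizer and step-size, in which the uniform initial condition has $\mathrm{Reg}(T)=\Theta(T^{1-1/n})$.*

In these games, a small ball around the equilibrium therefore grows to diameter $\Theta(T^{1-1/n})$ in the cumulative payoff space. The logarithm of the number of possible itineraries is never linear in $T$, but its exponent can be arbitrarily close to $1$. Theorem 1.2 describes what is possible. The regret of a typical initial condition remains open.

The lower bound uses $n-1$ nested oscillations. The innermost one switches actions frequently and gains a constant amount of regret at each switch. Left alone, it would widen and slow down. However, whenever the next oscillation switches, the inner amplitude is multiplied by a factor that depends on where the inner oscillation is in its cycle. That position is very sensitive to the earlier amplitude. A degree argument turns this sensitivity into one initial condition that keeps all the inner oscillations narrow forever. The argument needs only continuity and a bounded error per switch, so it covers all step-sizes.

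**Further Related Work.** Divergence of MWU was shown by Bailey & Piliouras (2018), and volume expansion by Cheung & Piliouras (2019). Lazarsfeld et al. (2025) proved $O(\sqrt T)$ regret for large-step gradient descent in generalized Rock-Paper-Scissors games when the two players start identically. Theorem 1.2(a) shows that this bound does not extend to all asymmetric starts.

The closest results concern fictitious play. Robinson's (1951) argument gives regret $O(T^{1-1/(n+m-2)})$ (Shapiro, 1958). Our upper bound adapts her division of time into blocks, with an induction on rank. Daskalakis & Pan (2014) obtained regret $\Omega(T^{1-1/n})$ using adversarial tie-breaking. Without ties, Wang (2025) obtained $\Theta(T^{2/3})$ in a $10\times10$ game. Abernethy, Lazarsfeld & Wibisono (2026) obtained $\Theta(T^{1-1/k})$ with $(k+1)^2-5$ actions per player.

We take the idea of nested cycles from these last two works. They compute exact trajectories of pure strategies, which gradient descent can reproduce at large step-sizes but MWU cannot. Our construction needs only $k$ actions per player, which is optimal, and it survives perturbation of the payoffs. It does not apply to fictitious play, whose response map is discontinuous.

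Steering the distance from a periodic orbit through its many small turns goes back to the "dithering" of continuous-time fictitious play in $3\times3$ games (van Strien & Sparrow, 2011). Our degree argument is a version of the covering relations of Zgliczyński & Gidea (2004).

## 2 MODEL

**FTRL in Zero-Sum Games.** Let $A\in\mathbb R^{n\times m}$. We index vectors by the actions of both players, and identify the game with the antisymmetric matrix
$$K=\begin{bmatrix}0&A\\-A^{\mathsf T}&0\end{bmatrix}.$$
A *profile* is a pair $w=(x,y)$ of mixed strategies. Fix $\epsilon>0$ and a strongly convex function $\psi$ that is continuous on $[0,1]$ and continuously differentiable on $(0,1]$. The cumulative payoff vector $P$ evolves by
$$P(t+1)=P(t)+Kw(t),\qquad w(t)=\arg\max_w\Big\{P(t)\cdot w-\frac1\epsilon\sum_i\psi(w_i)\Big\}.\tag{1}$$
The choice $\psi(x)=x\log x$ gives MWU, and $\psi(x)=x^2/2$ gives gradient descent with lazy projection. The maximizer depends continuously on $P$. Adding a constant to one player's coordinates does not affect play, so we measure distances modulo such constants. The *uniform initial condition* is $P(0)=0$.

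**Regret and Itineraries.** Let $M(P)$ be the largest row coordinate of $P$ plus its largest column coordinate. The realized payoffs cancel, so the sum of the two regrets is $\mathrm{Reg}(T)=M(P(T)-P(0))$.

The *gap* $g_i$ is the amount by which $P_i$ falls short of the largest coordinate of the same player. If $w^*$ is a fully mixed equilibrium, then $w^*\cdot P(t)$ is constant, and
$$\mathrm{Reg}(T)=\sum_iw_i^*g_i(T)+O(1).\tag{2}$$

A pure profile is *dominant* in a round if both of its actions have probability above $0.9$. The *itinerary* lists the dominant profiles in order, with consecutive repetitions deleted.

Let $\Phi(P)$ denote the maximum value in (1).

**Lemma 2.1** *(a) There is a non-increasing $\rho:\mathbb R\to[0,1]$, integrable on $[0,\infty)$, with $w_i\le\rho(g_i)$. In particular, $L\rho(L)$ is bounded for $L\ge0$.*

*(b) $\Phi=M+O(1)$, and $\Phi(P(t+1))-\Phi(P(t))\ge c\,|w(t+1)-w(t)|^2$ for some $c>0$.*

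**Proof:** If $w_i>0$, the optimality conditions give $\psi'(w_i)\le\psi'(1)-\epsilon g_i$. Let $\rho(g)$ be the length of $\{x\in(0,1]:\psi'(x)\le\psi'(1)-\epsilon g\}$. Its integral over $[0,\infty)$ is $(\psi'(1)-\psi(1)+\psi(0))/\epsilon$.

The first part of (b) holds because $\psi$ is bounded. Since $w(t)\cdot Kw(t)=0$, the objective of round $t+1$ takes the value $\Phi(P(t))$ at $w(t)$. Strong concavity gives the second part. □

**Rank and Equalizers.** Let $U$ be a set containing actions of both players. Its *rank* is the rank of the form $x^{\mathsf T}Ay$ on vectors $x,y$ that are supported on $U$ and each sum to zero. A *basis* is a set of rank $r$ with exactly $r+1$ actions per player. Every set contains a basis of the same rank.

**Lemma 2.2** *Let $V$ be a basis of rank $r$.*

*(a) There is a unique vector $w^V$ supported on $V$, possibly signed and with each player's coordinates summing to $1$, such that $Kw^V$ is constant on each player's actions in $V$. The two constants sum to zero. We write $D^V(i)$ for $(Kw^V)_i$ minus the constant of the player who owns $i$.*

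*(b) For each action $i$ there is a linear form*
$$\ell_i^V(P)=\sum_{i'}c_{i'}P_{i'}-P_i=g_i-\sum_{i'}c_{i'}g_{i'},\qquad \sum_{i'}c_{i'}=1,$$
*where $i'$ ranges over the same player's actions in $V$, such that $\ell_i^V(Kw)=-D^V(i)$ for all profiles $w$ supported on $V$. The same holds for profiles supported on any set $U\supseteq V\cup\{i\}$ of rank $r$.*

**Proof:** Each half of $w^V$ solves a nonsingular system of $r$ equations. So do the coefficients that make $\ell_i^V(Kw)$ constant over profiles on $V$, and evaluating at $w^V$ identifies that constant. The constants in (a) cancel because $w^V\cdot Kw^V=0$. If $U$ has rank $r$, each zero-sum vector on $U$ is a zero-sum vector on $V$ plus an element of the kernel of the form on $U$. This gives the last claim. □

## 3 A SPEED LIMIT

In this section, constants depend only on $A,\psi,\epsilon$. For a time interval $I$ of length $|I|\ge1$, let $\Pi(I)\ge0$ be the increase of $\Phi$ over $I$. Let $U(I)$ be the set of actions whose gap is at most $|I|$ at some round of $I$, endpoints included. These actions have gaps $O(|I|)$ throughout $I$. By Lemma 2.1(a), the other actions receive total weight $O(1)$ during $I$. Also, $J\subseteq I$ implies $U(J)\subseteq U(I)$.

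**Theorem 3.1** *If $U(I)$ has rank $r$, then $\Pi(I)=O(|I|^{r/(r+1)})$.*

**Proof:** We use induction on $r$.

Let $r=0$. For two actions $i,i'\in U(I)$ of the same player, $P_{i'}-P_i$ changes in each round by a constant $d_{ii'}$ plus $O(\rho(|I|))$. Let $i^*$ be a leading action in round $t+1$ of the player who owns $i$. As $w\cdot Kw=0$,
$$M(P(t+1))-M(P(t))\le\sum_iw_i(t)\big[(Kw(t))_{i^*}-(Kw(t))_i\big].$$
The terms with $i\notin U(I)$ or $d_{ii^*}=0$ total $O(1)$ over $I$. In the other terms, $w_i\le\rho(|P_{i^*}-P_i|-O(1))$. For each such pair, the difference moves at a fixed nonzero speed up to a total error $O(1)$. Since $\rho$ is integrable, these terms also total $O(1)$.

Now let $r\ge1$. For each basis $V\subseteq U(I)$ of rank $r$ and each $i\in U(I)$ with $D^V(i)\ne0$, Lemma 2.2 gives a *critical time* $t_{V,i}\in\mathbb R$ such that
$$\ell_i^V(P(t))=D^V(i)\,(t_{V,i}-t)+O(1)\quad\text{on } I.\tag{3}$$
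Fix a small $\gamma>0$. Take the maximal dyadic intervals $J\subseteq I$ whose length is at most $\gamma$ times their distance from the critical times. They cover all but $O(1)$ rounds, and there are $O(1)$ of each length. It therefore suffices to prove $\Pi(J)=O(|J|^{r/(r+1)})$.

Suppose $V\subseteq U(J)$ is a basis of rank $r$. For $i\in U(J)$ we have $\ell_i^V=O(|J|)$ on $J$. For small $\gamma$, equation (3) then forces $D^V(i)=0$. Hence $w^V\cdot Kw=0$ for all profiles on $U(J)$, and $w^V\cdot P(t)$ varies by $O(1)$ on $J$.

Cut $J$ into blocks of length $L=\lceil|J|^{r/(r+1)}\rceil$, the last possibly shorter. On a block $B$ with $V\subseteq U(B)$, we have $\Phi=w^V\cdot P+O(L)$. Since $\Phi$ is non-decreasing, all these blocks together contribute $O(L)$. There are $O(1)$ bases. Every remaining block has rank below $r$ and contributes $O(L^{(r-1)/r})$. Thus $\Pi(J)=O(L+|J|L^{-1/r})=O(L)$. □

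**Proof of Theorem 1.1:** Every set has rank at most $n-1$, so $\Pi([0,T])=O(T^{1-1/n})$ uniformly in the initial condition. This bounds the regret. By Lemma 2.1(b) and Cauchy–Schwarz, $\sum_{t<T}|w(t+1)-w(t)|=O(T^{1-1/(2n)})$. This bounds the length of every itinerary, and hence their number. □

## 4 NESTED ROTATIONS

### 4.1 THE COTANGENT GAME

Arrange the actions on the cycle $\mathbb Z_{2n}$, with rows even and columns odd. A set $S$ of $2j$ actions is *alternating of order $j$* if its parities alternate around the cycle. For $u\in S$, write $u^{--},u^-,u,u^+,u^{++}$ for consecutive elements of $S$. A *move* $u\to v$ replaces $u$ by an action $v$ of the same parity lying strictly between $u^-$ and $u$. The resulting set $S'$ is alternating.

**Definition 4.1** *A game is rotating if every alternating set $S$ satisfies the following.*

*(G1) $S$ is a basis, and $w^S$ is positive on $S$.*

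*(G2) For $i\notin S$, $D^S(i)$ is positive if the element of $S$ preceding $i$ has the opposite parity to $i$, and negative otherwise.*

*(G3) If $S$ has order at least $2$, then for each move $u\to v$ the ratios $R_i=w_i^{S'}/w_i^S$ satisfy $R_{u^+}>1>R_{u^-}$, $R_{u^{++}}\ne R_{u^+}$ and $R_{u^{--}}\ne R_{u^-}$.*

Let $\mathcal A_n$ be the set of rotating games. It is open and invariant under positive scaling. Condition (G1) for $S=\mathbb Z_{2n}$ gives a unique equilibrium, which is fully mixed.

**Lemma 4.2** *The cotangent game is rotating.*

**Proof:** Put $\phi_i=\pi i/(2n)$, so that $K_{il}=\cot(\phi_i-\phi_l)$ when $i-l$ is odd. We use the classical partial fraction expansion
$$F(\phi):=\frac{\prod_{i\in S\text{ even}}\sin(\phi-\phi_i)}{\prod_{l\in S\text{ odd}}\sin(\phi-\phi_l)}=\text{const}+\sum_{l\in S\text{ odd}}\mathrm{res}_l\,\cot(\phi-\phi_l).$$
There is exactly one simple zero between consecutive poles, so the residues have a common sign. Normalizing them gives a positive column strategy $y$ that equalizes the rows of $S$. The residues of $1/F$ give the row strategy in the same way.

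If another vector $\tilde y$ on these columns equalizes the rows, then $\sum_l\tilde y_l\cot(\phi-\phi_l)$ is a constant plus a multiple of $F$. So $\tilde y$ is a multiple of $y$, and it sums to zero only if it vanishes. This proves (G1). Between consecutive poles, $\sum_ly_l\cot(\phi-\phi_l)$ is strictly decreasing. Together with the same fact for the other player, this proves (G2).

For (G3), assume by symmetry that $u$ is even. Choose representatives with $v<u<i<v+2n$ for all $i\in S\setminus\{u\}$. Up to sign, the move multiplies $F$ by
$$G(\phi)=\frac{\sin(\phi-\phi_v)}{\sin(\phi-\phi_u)},$$
which is positive and strictly decreasing on $(\phi_u,\phi_v+\pi)$.

The limits of $F$ as $\operatorname{Im}\phi\to\pm\infty$ are reciprocal, and their difference has modulus $2|\sum_l\mathrm{res}_l|$. Hence $F$ and $1/F$ have the same normalizing constant. For some $\kappa>0$ we therefore have $R_i=\kappa G(\phi_i)$ for odd $i$, and $R_i=\kappa/G(\phi_i)$ for even $i$.

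The odd ratios decrease strictly from $u^+$ to $u^-$ and have weighted average $1$. So $R_{u^+}>1>R_{u^-}$. Finally, $G(\phi_u+\phi_v+\pi-\phi)=1/G(\phi)$. Thus $R_a=R_b$ with $a-b$ odd would force $a+b=u+v+2n$, which is impossible by parity. □

### 4.2 PLANS

Fix a rotating game $K^\circ$. In the rest of Section 4, the constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $K^\circ$.

**Rotation.** A *hole* of an alternating set $S$ of order at least $2$ is a pair $(a,b)$ of consecutive elements. Its *active set* is $H=S\setminus\{a,b\}$. By antisymmetry, $w^S\cdot Kw^H=0$. With (G2), this gives
$$\nu:=w_a^SD^H(a)=-w_b^SD^H(b)>0 .$$

To motivate the definitions, imagine that the actions of $H$ have gap zero and $w^H$ is played. Then $g_a$ falls, $g_b$ rises, and the *amplitude* $E=w_a^Sg_a+w_b^Sg_b$ is constant. The *position* $f=w_b^Sg_b/E$ goes from $0$ to $1$ in time $E/\nu$. At that point $H$ makes the *rotation move* $b^+\to a$, and the hole advances to $(b,b^+)$.

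**Windows.** If $S$ makes a move $u\to v$ with $u$ outside the hole, this is also a move of $H$. It multiplies the amplitude by $R(f)=(1-f)R_a+fR_b$, and changes the position to $fR_b/R(f)$. We use only two holes and positions for this purpose:

- the *up-window* has hole $(u^+,u^{++})$ and $f=\beta$;
- the *down-window* has hole $(u^{--},u^-)$ and $f=1-\beta$.

By (G3), we can fix $\beta>0$, depending only on $K^\circ$, so that $R(f)>1$ in every up-window and $R(f)<1$ in every down-window. Lemma 4.4 imposes one more smallness condition on $\beta$.

**Phases and Runs.** Choose constants $1\gg\theta_1\gg\dots\gg\theta_{n-1}=:\eta$, each sufficiently small in terms of $K^\circ$, $\beta$ and the previous ones. Let $\mu_k=1/(\delta k)$ for $k\ge k_0$. Here $\delta>0$ is arbitrary for now, and $\max(\mu_{k_0},1/k_0)\le\eta$.

A *phase of level $j$* consists of an alternating set $S$ of order $j+1$, a hole, a *size* $\alpha>0$, positions $f^-<f^+$, and a final move of its active set. Its *nominal length* is $\hat\tau=\alpha(f^+-f^-)/\nu$. It is *full* if $f^-=0$ and $f^+=1$. When $f^+=1$, its final move is the rotation move.

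A *plan* is built from level $n-1$ down to level $1$. At level $n-1$, we take $S=\mathbb Z_{2n}$ and $\alpha=1$, and the hole advances forever. These phases are the *epochs*, numbered $k_0,k_0+1,\dots$ The first has $f^-=1/2$, and the others are full.

Each phase of level $j+1$ is the *parent* of a *run* of level-$j$ phases. They share a size $\alpha$, and their set $S$ is the parent's active set. The very first run starts at an arbitrary hole, with position $1/2$ and size $\mu_{k_0}^{n-1-j}$. A run in epoch $k$ is completed as follows.

1. For the parent's final move, select the up-window if $\alpha<\mu_k^{n-1-j}$, and the down-window otherwise.
2. Let the hole advance around $S$ and stop at that window. For the number of turns, take either of the two largest values for which the total nominal length is at most the parent's.
3. End the last phase with the parent's move. Start the next run at the same hole, with size $\alpha R(f)$ and position $fR_b/R(f)$.

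Step 1 pushes the size towards its target by a definite factor, while the target changes by a factor $1+O(\eta)$ per epoch. So every level-$j$ phase in epoch $k$ has
$$\hat\tau\asymp\alpha\asymp\mu_k^{n-1-j},$$
and every run has $\asymp1/\mu_k$ phases. The active sets of level $1$ are pure profiles. We call their moves *switches*.

### 4.3 PSEUDO-ORBITS

We now force a path $Q$ to follow a plan, allowing a small error in each phase. Everything depends on a parameter $\xi\in[-1,1]^d$, where $d\ge n-2$. The game $K=K(\xi)$ may vary continuously within distance $\eta$ of $K^\circ$. The plan is computed from $K^\circ$. Below, $w^S$, $D^S$ and $\ell^S$ are computed from $K$.

For $Q$, we define $g_i$ as the coordinate of the currently active level-$1$ action of the same player, minus $Q_i$. It may be negative. The amplitude of a set $S$ is $E_S=\sum_iw_i^Sg_i$. Let $E_k$ be the amplitude of $\mathbb Z_{2n}$ at the start of epoch $k$. During that epoch, put
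$$s_j=E_k\,\mu_k^{n-1-j},\qquad 0\le j\le n-1 .$$

**The Path.** Fix a scale $Z>0$. At time $0$, the two active actions have coordinate $0$. The initial hole $(a,b)$ of level $j$ has
$$w_a^Sg_a=w_b^Sg_b=\tfrac12Z\mu_{k_0}^{n-1-j}(1+\theta_j\xi_j),$$
with the last factor omitted for $j=n-1$. This determines $Q(0)$.

The *predicted length* of a phase with active set $H$ and final move $u\to v$ is $\tau=\ell_v^H(Q)/D^H(v)$, evaluated at its start. In a level-$1$ phase, $Q$ moves with velocity $Kw^H$ for time $\tau/2$. It then jumps by a vector $e$, and continues with the same velocity until $g_v=0$. Negative durations are allowed, so $Q$ is defined for all $\xi$. The jumps are arbitrary continuous functions of $\xi$ with
$$|e|\le\eta s_0 .\tag{4}$$

The jumps within a level-$j$ phase total $O(\eta s_{j-1})$. Gaps do not change at a switch, because the two actions involved are tied. While the active pair lies in $S$, the identity $w^S\cdot Kw^H=0$ shows that $E_S$ changes only through jumps. Thus the amplitude varies by $O(\eta s_j)$ over a level-$j$ run. Likewise $E_{k+1}=E_k(1+O(\eta))$, so all $E_k$ are positive.

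**Checks.** At the start of the last phase of each level-$j$ run, we compute the *check*
$$\chi=\frac1{\theta_j}\Big(\frac{\tau}{\hat\tau E_k}-1\Big).$$
It *passes* if $|\chi|\le1$. Checks are continuous in $\xi$, and different checks occur at different switches. We regard $\xi_j$ as the first check of level $j$, for $j\le n-2$.

**Lemma 4.3** *Suppose that all checks made before a given switch pass.*

*(a) Every level-$j$ run begun by then has initial amplitude $\alpha E_k(1+O(\theta_j))$. Every level-$j$ phase begun by then has $\tau=\hat\tau E_k(1+O(\theta_j))$, except possibly one whose check is made at this switch.*

*(b) Suppose a check $\chi$ is made at this switch, and the previous check of its level equals $\pm1$. Then $\pm\sigma\chi>1$, for a sign $\sigma$ determined by the plan.*

**Proof:** We use induction over switches. We add the hypothesis that $|w_a^Sg_a|,|w_b^Sg_b|\le2\alpha E_k$ at the start of each phase. All claims hold at time $0$.

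*One phase.* By induction, the completed level-$1$ phases have lengths within a factor $2$ of $\hat\tau E_k$. So a level-$j$ phase has lasted $O(s_j)$, and the gaps in its hole have stayed $O(s_j)$. Its active set $H$ consists of the active pair and the holes of lower levels, so all gaps in $H$ are $O(s_{j-1})$. These constants come only from the factor-$2$ bounds, and do not grow during the induction.

If the phase starts at $t^-$, Lemma 2.2(b) now gives
$$g_i(t)=g_i(t^-)-D^H(i)(t-t^-)+O(s_{j-1}),\qquad E_S=w_a^Sg_a+w_b^Sg_b+O(s_{j-1}).\tag{5}$$
In particular, $\tau=g_v(t^-)/D^H(v)+O(s_{j-1})$, and a completed phase has length $\tau+O(s_{j-1})$. Note that $s_{j-1}\le\eta s_j$.

*One run.* Write the initial amplitude of a run as $\lambda\alpha E_k$. A phase that follows a rotation move starts with $g_b=0$. By (5), it satisfies the added hypothesis. If it is full, it has $\tau=\hat\tau E_k(\lambda+O(\eta))$. The same holds for epochs, with $\lambda=1$.

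Let $\hat\tau_*$ be the parent's nominal length and $u\to v$ its final move. Summing over the run, the last phase begins after time $\hat\tau_*E_k(\lambda+O(\eta))$. The parent's predicted length is $\hat\tau_*E_k(1+O(\theta_{j+1}))$. Applying (5) to the parent and the action $v$, we find that the last phase has
$$\tau=\frac{D^S(v)}{D^H(v)}\;\hat\tau_*E_k\,\big(1-\lambda+O(\theta_{j+1})\big).\tag{6}$$

*From one run to the next.* Suppose the check $\chi$ of this run passes. Then (a) holds for its last phase. In particular $\tau=O(s_j)$, so (6) forces $\lambda=1+O(\theta_{j+1})$. Let $f$ be the position of the window. By (5), at the end of the run,
$$\frac{w_b^Sg_b}{\alpha E_k}=f(1+\theta_j\chi)+O(\theta_{j+1}),\qquad \frac{w_a^Sg_a}{\alpha E_k}=1-f(1+\theta_j\chi)+O(\theta_{j+1}).\tag{7}$$
The move multiplies the two weights by $R_b$ and $R_a$. So the next run has
$$\lambda_{\rm next}=1+\frac{f(R_b-R_a)}{R(f)}\,\theta_j\chi+O(\theta_{j+1}).\tag{8}$$
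By (7), its first phase satisfies the added hypothesis and has $\tau=\hat\tau E_k(1+O(\theta_j))$. This completes the induction and proves (a).

For (b), the coefficient of $\theta_j\chi$ in (8) is nonzero by (G3). The first run similarly has $\lambda=1+\theta_j\xi_j+O(\eta)$. If the previous check is $\pm1$, the bracket in (6) therefore has a prescribed sign and modulus at least $c\theta_j$. Then $|\tau|\ge c\theta_js_{j+1}\ge(c\theta_j/\eta)s_j$. This is far larger than $\hat\tau E_k\asymp s_j$, so the check fails with that sign. □

Next we show that, when the checks pass, no unplanned action comes near the lead.

**Lemma 4.4** *Suppose all checks pass. Consider a level-$j$ phase and an action outside its active set, other than the one that has just left and the one about to enter. Its gap is at least $cs_j$ throughout the phase.*

**Proof:** We use downward induction on $j$.

First consider the hole $(a,b)$. The action $a$ is about to enter unless the phase is the last of a run. The action $b$ has just left unless the phase is the first of a run, or the first epoch. In these exceptional cases, the claim follows from (5), (7) and the choice of $Q(0)$. This settles level $n-1$.

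At lower levels, induction covers all actions outside the parent's active set, except the two that leave and enter at the parent's endpoints. So consider a move $u\to v$ from $S$ to $S'$ between two runs, and measure time from it. Let $E$ be the amplitude just before the move. By (7) and the choice of windows, every action in $S\cup S'$ of the parity of $u$ then has
$$|g_i(0)|\le C^\circ\beta E+O(\theta_js_j).\tag{9}$$
Constants marked with a circle do not depend on $\beta$.

*The action $u$ after the move.* By (5) for the parent, only the first $O(1)$ turns of the run need attention. By (G2), $D^H(u)<0$ for every hole of $S'$ except $(v,u^+)$. The first phase has a different hole, so $g_u\ge cs_j$ at its end.

A phase with hole $(v,u^+)$ is full, so it ends at a time $t\ge c^\circ E$. At that time, all actions in $S'$ of the parity of $u$ have gaps $O(s_{j-1})$. Applying Lemma 2.2(b) to $\ell_u^{S'}$ and using (9), we get
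$$g_u(t)\ge|D^{S'}(u)|\,c^\circ E-C^\circ\beta E-O(\theta_js_j)\ge cs_j,$$
provided $\beta$ was chosen small enough. By (5), on each phase $g_u$ is within $O(s_{j-1})$ of a linear function, which increases unless the hole is $(v,u^+)$. Hence $g_u\ge cs_j$ from the end of the first phase onwards.

*The action $v$ before the move.* This is the same argument in reversed time. By (G2), $D^H(v)>0$ for every hole of $S$ except $(u^-,u)$, and the last phase has a different hole. A full phase with hole $(u^-,u)$ starts at a time $t\le-c^\circ E$. All actions in $S$ of the parity of $u$ then have gaps $O(s_{j-1})$. Since $D^S(v)>0$, the form $\ell_v^S$ and (9) give $g_v(t)\ge cs_j$. Hence $g_v\ge cs_j$ until the last phase begins. □

## 5 APPLICATIONS

### 5.1 FTRL CAN FOLLOW EVERY PLAN

**Proposition 5.1** *Given $K^\circ,\psi,\epsilon$, there are $\delta,k_0,Z$ with the following property. For every plan and every family $K(\xi)$ as above, the jumps can be chosen so that, whenever $\xi$ passes all checks, the FTRL orbit from $Q(0)$ has the level-$1$ active sets as its itinerary. Moreover, epoch $k$ ends at time $\Theta(k^n)$, and $\mathrm{Reg}(T)=\Theta(T^{1-1/n})$, uniformly over plans.*

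**Proof:** Let $P(t)$ be the FTRL orbit from $Q(0)$ in the game $K(\xi)$. Interpolate it linearly, and keep it constant for $t<0$. At each jump time $t$, let $e$ be the projection of $P(t)-Q(t-)$ onto the ball (4). These jumps are continuous in $\xi$.

Suppose $\xi$ passes all checks. We show by induction that the projection never shortens a jump, so that $Q=P$ just after each one. Constants may now depend on $\psi$ and $\epsilon$, but not yet on $\delta,k_0,Z$.

*The error is bounded.* Between two consecutive jumps, $Q$ runs for time $O(s_1)$ and makes one switch $u\to v$, at a time $t_*$. By Lemma 4.4 and (5), every action other than $u$, $v$ and the opponent's active action has gap at least $cs_1$ along this stretch.

As long as $|P-Q|\le cs_1/4$, those other actions receive total weight $O(s_1\rho(cs_1/4))=O(1)$. The switching player's payoffs depend only on the opponent's play. Hence
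$$P_v(t)-P_u(t)=D\,(t-t_*)+O(1),\qquad D=D^H(v)>0.\tag{10}$$
Since $\rho$ is integrable, the weight on $v$ before $t_*$ and on $u$ after $t_*$ also totals $O(1)$. Thus $|P-Q|=O(1)$, which maintains the assumed bound when $s_1$ is large. So there is $C_0$ such that $s_1\ge C_0$ implies $|P-Q|\le C_0$ on the whole stretch. The stretch before the first jump is simpler, as it has no switch.

On this stretch, $P_v-P_u$ is strictly increasing. So the itinerary records exactly the planned switch.

*Each switch increases $\Phi$ by a constant.* By (10), the switching player passes from probability $0.9$ on $u$ to probability $0.9$ on $v$ within $O(1)$ rounds. By Lemma 2.1(b) and Cauchy–Schwarz, $\Phi$ increases by at least a positive constant.

Just after a jump, the active pair leads in $P$. The amplitude of $\mathbb Z_{2n}$ is then $\Phi(P)-w^*\cdot P(0)+O(1)$. Epoch $k$ contains $\asymp(\delta k)^{n-2}$ switches. Hence, for as long as the induction has run,
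$$E_k\ge Z-C_1+c_1\delta^{n-2}\big(k^{n-1}-k_0^{n-1}\big).$$

Choose $\delta\le c_1\eta/C_0$, then $k_0$ as in Section 4.2, and then $Z\ge C_1+c_1\delta^{n-2}k_0^{n-1}$. This gives
$$\eta s_0=\eta E_k(\delta k)^{1-n}\ge\eta c_1/\delta\ge C_0 .$$
So $s_1\ge C_0$ and the next jump is not shortened. This completes the induction.

All jumps are at most $C_0$, so also $E_k=O(k^{n-1})$. Epoch $k$ lasts $\asymp E_k=\Theta(k^{n-1})$ rounds, and therefore ends at time $\Theta(k^n)$. By (2), the regret is $\Theta(T^{(n-1)/n})$. □

By Lemma 4.3(b), the checks satisfy the hypothesis of Lemma A.1 in the appendix. So for every plan, some $\xi$ passes all checks.

### 5.2 STARTING NEAR THE EQUILIBRIUM

The orbits constructed so far start far from equilibrium. We now run them backwards. Let $\mathcal F_K$ be the one-step map of (1). For a rotating game with equilibrium $w^*$, let $P^K=\psi'(w^*)/\epsilon$ be the corresponding state, with $\psi'$ applied coordinatewise.

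**Lemma 5.2** *$\mathcal F_K$ is invertible, and $\mathcal F_K^{-1}(P)$ is continuous in $(K,P)$. Modulo constants, $\mathcal F_K^{-N}(P)\to P^K$ as $N\to\infty$, uniformly on compact sets of states and of rotating games.*

**Proof:** If two states have the same image, then $P-P'=-K(w-w')$, so $(P-P')\cdot(w-w')=0$. Strong convexity gives $w=w'$, and hence $P=P'$. The map is the identity plus a bounded continuous map, so it is onto by Brouwer's theorem. Uniqueness and compactness give continuity of the inverse.

The function $\Phi(P)-w^*\cdot P$ is proper modulo constants, and its unique minimizer is $P^K$. It does not increase along backward orbits. So these orbits have bounded gaps, and by Lemma 2.1(b) the sum of $|w(t+1)-w(t)|^2$ along them is bounded.

Fix $L$. For large $N$, the first $N$ backward steps contain $L$ consecutive rounds on which $w$ varies by $O(L/\sqrt N)$. Bounded gaps and (G1) imply that the average of $w$ over these rounds is within $O(1/L)$ of $w^*$. Taking $L$ and then $N$ large, we find a state arbitrarily close to $P^K$. There the function above is close to its minimum, and it stays so under further backward steps. All these estimates are uniform on compact sets. □

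**Proof of Theorem 1.2:**

(a) Take $K(\xi)=K^\circ$ and $d=n-2$. Lemma A.1 and Proposition 5.1 give an orbit with the stated regret. The possible states $Q(0)$ form a compact set. By Lemma 5.2, a fixed number $N$ of backward steps brings all of them into the given neighborhood. Prepending $N$ rounds changes the regret by $O(1)$.

(b) Fix the initial holes and all levels above $1$. Each level-$1$ run still has two choices for its number of turns. Different sequences of choices give different itineraries: at the first difference, one brings in an action from outside $S$ while the other makes a rotation move.

Epoch $k$ contains $\Theta(k^{n-3})$ such runs. So $\Omega(T^{(n-2)/n})$ of them are completed by time $T$, uniformly over the choices. The $N$ prepended rounds add a prefix of length at most $N$, which reduces the number of distinct itineraries by at most a constant factor.

(c) Let $A^\circ$ be the cotangent game, whose rows and columns sum to zero. Identify states modulo constants with $\mathbb R^{2n-2}$, and fix a small $h>0$. For $z\in[-1,1]^{2n-2}$, let $(x_z,y_z)$ be the profile played at the state $hz$, and put
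$$A_z=A^\circ-(A^\circ y_z)\mathbf 1^{\mathsf T}-\mathbf 1(x_z^{\mathsf T}A^\circ).$$
These games tend to $A^\circ$ as $h\to0$, and the equilibrium state of $A_z$ is $hz$.

Use the parameter $\xi=(\xi_1,\dots,\xi_{n-2},z)$, with the game $A_z$. By Lemma 5.2, we can fix $N$ so that each coordinate of
$$\frac2h\,\mathcal F_{K(\xi)}^{-N}(Q(0))$$
is within $1/2$ of the corresponding coordinate of $2z$. In Lemma A.1, make the $i$-th coordinate of this vector the second and last function of the type of $z_i$. The hypothesis of that lemma holds, so some $\xi$ passes all checks and makes this vector zero. In the corresponding game, the orbit from the uniform initial condition reaches $Q(0)$ after $N$ rounds, modulo constants. Proposition 5.1 completes the proof. □

## REPRODUCIBILITY STATEMENT

No proof relies on numerical computation. The only topological tools used are Brouwer's fixed point theorem and the homotopy and excision properties of the Brouwer degree.

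## A A COVERING LEMMA

**Lemma A.1** *Let $\chi_1,\chi_2,\dots$ be continuous functions on $[-1,1]^d$, each with a type in $\{1,\dots,d\}$. For $i\le d$, let $\chi_i(\xi)=\xi_i$ have type $i$. For $q>d$, let $q^-$ be the previous index of the same type. Suppose that each $q>d$ has a sign $\sigma_q$ with the following property: if $|\chi_p|\le1$ for all $p<q$ and $\chi_{q^-}=\pm1$, then $\pm\sigma_q\chi_q>1$.*

*Then there is a point at which all $|\chi_q|\le1$, and at which every function that is the last of its type vanishes.*

**Proof:** Changing the signs of the functions one after another, we may assume that all $\sigma_q=1$. For $q\ge d$, let $U_q$ be the open set where $|\chi_p|<1$ for all $p\le q$. Let $\Psi_q:\overline{U_q}\to\mathbb R^d$ list the latest function of each type among $\chi_1,\dots,\chi_q$.

At a point of $\partial U_q$, we have $|\chi_p|\le1$ for all $p\le q$, with equality for some $p$. By the hypothesis, that $\chi_p$ is the latest of its type. So some coordinate of $\Psi_q$ equals $\pm1$ there. The same coordinate of $\Psi_{q+1}$ is either unchanged or, by the hypothesis, has the same sign. Hence the linear homotopy from $\Psi_q$ to $\Psi_{q+1}$ has no zero on $\partial U_q$.

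All zeros of $\Psi_{q+1}$ in $U_q$ lie in $U_{q+1}$. Homotopy invariance and excision give
$$\deg(\Psi_{q+1},U_{q+1},0)=\deg(\Psi_q,U_q,0)=\dots=\deg(\Psi_d,U_d,0)=1 .$$
So each $\Psi_q$ has a zero in $U_q$. Any limit point of these zeros has the required properties. □
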